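\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Tight Generalization Rates for Empirical Saddle Points\\
in Stochastic Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case population duality gap of the \emph{empirical
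saddle point} (ESP), the minimax counterpart of empirical risk minimization.
For Lipschitz strongly-convex--strongly-concave losses and $n$ samples, the
expected strong duality gap was known to lie between $n^{-1}$ and $n^{-1/2}$.
We prove that its order is $n^{-2/3}$. For smooth losses with condition number
$\kappa$, the order is $\min\{n^{-1}+\kappa^2n^{-2},\,n^{-2/3}\}$, for every
$\kappa$. For Lipschitz convex-concave losses, the ESP with the best Tikhonov
regularization has a gap of order $n^{-1/3}$, and we again find the exact
dependence on smoothness. Thus regularized empirical optimization, which is
statistically optimal for convex minimization, loses a polynomial factor in
games. Without regularization, the rate in dimension $d$ is the uniform
convergence rate $\sqrt{d/n}$, even when the ESP is unique. All upper and lower
bounds match up to universal constants.
\end{abstract}

\section{Introduction}

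Adversarial training, distributionally robust learning and policy evaluation
all lead to stochastic minimax problems
\[
  \min_{x\in\cX}\max_{y\in\cY}\;F(x,y)\triangleq\E_\xi[f(x,y;\xi)].
\]
The most direct way to learn a solution is to replace $F$ by an average over
$n$ samples, possibly add a quadratic regularizer, and solve the resulting game.
Its solution is the \emph{empirical saddle point} (ESP). Every solver that is
run to convergence on the sample inherits the statistical error of the ESP.

For minimization this error is well understood. Stability shows that empirical
risk minimization (ERM) has excess risk $O(1/n)$ for strongly convex Lipschitz
losses, and $O(1/\sqrt n)$ for convex Lipschitz losses after regularization
\cite{be02,ssss09}. Both rates are optimal and independent of the dimension.

For games, the same rates hold for the \emph{weak} duality gap \cite{zhwz21},
in which the opponent chooses a response without seeing the learned solution.
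The \emph{strong} duality gap lets the opponent see the solution first, so it
measures how exploitable the trained model is. The usual stability argument
fails here, because the best response to a stable solution need not be stable.
Existing bounds either pay a condition number or lose a factor $\sqrt n$. Other
algorithms avoid these losses \cite{njls09,yan20,bgm23}. To our knowledge, it
has remained open whether the losses belong to the ESP or only to its analysis.

We answer this question with matching upper and lower bounds, listed in
Table~\ref{tab:rates}.

$\bullet$ We show that the strong gap of any $\Delta$-stable algorithm
generalizes with error $O(\sqrt\Delta)$, without smoothness
(Theorem~\ref{thm:stable}). The proof averages the opponent's best response
over resampled datasets. This averaging takes place only in the analysis.

$\bullet$ For strongly-convex--strongly-concave (SC-SC) losses, we find three
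regimes (Theorem~\ref{thm:scsc}). The gap of the ESP has order $1/n$ for
$\kappa\le n^{1/2}$, order $\kappa^2/n^2$ for $n^{1/2}\le\kappa\le n^{2/3}$, and
order $n^{-2/3}$ for larger $\kappa$ and for nonsmooth losses.

$\bullet$ For Lipschitz convex-concave (C-C) losses, the regularized ESP needs
$\Theta(\varepsilon^{-3})$ samples to reach gap $\varepsilon$
(Theorem~\ref{thm:cc}), whereas stochastic approximation needs
$O(\varepsilon^{-2})$. The lower bound holds even if the regularization weight
is chosen with knowledge of both the sample and the distribution. The
unregularized ESP needs $\Theta(d/\varepsilon^2)$ samples
(Theorem~\ref{thm:unreg}), whereas ERM needs
$\tilde O(d/\varepsilon+1/\varepsilon^2)$ \cite{cly23}.

\begin{table}[t]
\centering
\caption{Worst-case expected strong duality gap, up to constants. The unit is
$L^2/\mu$ in the SC-SC rows and $LD$ in the C-C rows. Here $\kappa=\ell/\mu$
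and $\beta=\ell D/L$, and the last row assumes $d\le n$. The earlier bounds are
stated in, or follow directly from, the cited papers. Other algorithms attain
$\tilde O(1/n)$ in the SC-SC case \cite{yan20} and $O(n^{-1/2})$ in the C-C
case \cite{njls09}.}
\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Setting & Earlier upper bound & Tight rate of the ESP\\
\midrule
SC-SC, Lipschitz & $n^{-1/2}$ \cite{zhwz21} & $n^{-2/3}$\\
SC-SC, smooth & $\kappa/n$ \cite{zhwz21,lyyy21}
  & $\min\{1/n+\kappa^2/n^2,\;n^{-2/3}\}$\\
\midrule
C-C, regularized, Lipschitz & $n^{-1/4}$ \cite{zhwz21,bgm23} & $n^{-1/3}$\\
C-C, regularized, smooth & $n^{-1/2}+(\beta/n)^{1/3}$ \cite{zhwz21,opzz22}
  & $\min\{\sqrt{(1+\beta)/n},\;n^{-1/3}\}$\\
C-C, unregularized, Lipschitz & $\sqrt{d/n}$ (uniform convergence)
  & $\sqrt{d/n}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Works:}
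The closest work is that of Zhang, Hong, Wang and Zhang \cite{zhwz21}. They
proved that the ESP is stable, bounded its weak gap for Lipschitz losses, and
bounded its strong gap under smoothness. We use their stability bound with the
constant obtained by Zhang, Thekumparampil, Oh and He \cite{ztoh22}. Lei et
al.~\cite{lyyy21} bounded the strong generalization error of a $\Delta$-stable
algorithm by $O(\kappa L\Delta)$ for smooth SC-SC losses. Ozdaglar et
al.~\cite{opzz22} obtained a bound of order $\sqrt\Delta$ without strong
concavity, with a coefficient that grows with the smoothness parameter.
Bassily, Guzm\'an and Menart \cite{bgm23} separated the weak and strong gaps
for general algorithms and bounded their difference through the variance of the
output, which gives $O(L\Delta\sqrt n)$. They reached the optimal strong gap, up
to logarithms, by solving a sequence of regularized problems. Our lower bound
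shows that a single Tikhonov-regularized problem does not suffice.

For minimization, ERM can fail in high dimension \cite{ssss09,feldman16}, even
when the minimizer is unique and the dimension is linear in $n$ \cite{bl26}.
These failures disappear under suitable regularization. Our main construction
contains a norm of a random block of coordinates, as does the example in
\cite{ssss09}, but it overfits in the presence of strong convexity. Our
unregularized construction uses Feldman's maximum over codewords
\cite{feldman16}.

Two ideas in our upper bounds come from elsewhere. Soloff, Barber and Willett
\cite{sbw24} showed that averaging over resampled datasets makes any bounded
algorithm stable, and Lemma~\ref{lm:resample} is a version of this principle.
Lemma~\ref{lm:grad} is a second-moment form of Lei's generalization bound for
gradients \cite{lei23}, proved by the centering argument of \cite{bkz20}.

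\paragraph{Notations:}
All vector norms are Euclidean, and $[N]=\{1,\dots,N\}$. We write $z=(x,y)$ and
$\cZ=\cX\times\cY$. For a random vector $h$, let
$\Var(h)=\E\norm{h-\E h}^2$. The letters $c$ and $C$ denote positive universal
constants, and $\tilde O$ hides logarithmic factors.

\section{Preliminaries}

\subsection{Stochastic Minimax Optimization}

The sets $\cX\subset\R^{d_x}$ and $\cY\subset\R^{d_y}$ are nonempty, compact
and convex. The loss $f(z;\xi)$ is measurable and integrable in $\xi$.

\begin{assumption}\label{asp:cc}
For every $\xi$, the function $f(\cdot;\xi)$ is convex in $x$, concave in $y$
and $L$-Lipschitz on $\cZ$. It is also $\ell$-smooth, meaning that its gradient
is $\ell$-Lipschitz on $\cZ$. We allow $\ell=\infty$, in which case no
differentiability is required. Finally, $\max\{\norm x,\norm y\}\le D$ on $\cZ$.
\end{assumption}

Gradients may be taken within the affine hull of $\cZ$, so their norm is at
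most $L$. A function is \emph{$\mu$-SC-SC} if it is $\mu$-strongly convex in
$x$ and $\mu$-strongly concave in $y$. The duality gap of a point is
\[
  \Gap(x,y)=\max_{y'\in\cY}F(x,y')-\min_{x'\in\cX}F(x',y),
\]
and the \emph{strong duality gap} of a random output $z$ is $\E\Gap(z)$. Our
lower bounds use the inequality
\begin{equation}\label{eq:deviate}
  \Gap(x,y)\ge F(x,y')-F(x,y)\qquad\text{for all }y'\in\cY .
\end{equation}

Given an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$, let
$\hat F_S=\frac1n\sum_if(\cdot;\xi_i)$, and let $\Gap_S$ be the duality gap of
$\hat F_S$. For $\lambda\ge0$, the ESP $\hat z_\lambda=\hat z_\lambda(S)$ is a
saddle point on $\cZ$ of
\[
  \hat F_S+R_\lambda,\qquad
  R_\lambda(x,y)=\tfrac\lambda2\norm x^2-\tfrac\lambda2\norm y^2 .
\]
It is unique when this function is SC-SC. The duality gap of any function
$\Psi$ exceeds that of $\Psi+R_\lambda$ by at most $\lambda D^2$, because
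\begin{equation}\label{eq:bias}
  R_\lambda(x',y)-R_\lambda(x,y')
  =\tfrac\lambda2\big(\norm{z'}^2-\norm z^2\big)\le\lambda D^2 .
\end{equation}

\subsection{Algorithmic Stability}

\begin{definition}
A map $S\mapsto z(S)\in\cZ$ is \emph{$\Delta$-stable} if
$\norm{z(S)-z(S')}\le\Delta$ whenever $S$ and $S'$ differ in one entry.
\end{definition}

We write $S^i$ for the sample in which $\xi_i$ is replaced by an independent
copy $\xi_i'$.

\begin{lemma}[\cite{zhwz21,ztoh22}]\label{lm:stability}
Let Assumption~\ref{asp:cc} hold, and let $f(\cdot;\xi)+R_\lambda$ be
$\mu$-SC-SC for every $\xi$. Then $\hat z_\lambda$ is $2L/(\mu n)$-stable.
\end{lemma}

\section{Strong Duality Gap of Stable Algorithms}\label{sec:stable}

We begin with two consequences of stability. The proofs of
Lemmas~\ref{lm:stability}, \ref{lm:resample} and \ref{lm:grad} are in
Appendix~\ref{app:stable}.

\subsection{Generalization Bounds for Lipschitz Functions}

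We will replace the opponent's best response by a response that is almost as
good and depends little on any one sample point. Fix $t>0$. Let $\tilde S$ be
obtained from $S$ by keeping each entry independently with probability
$e^{-t}$, and drawing it afresh otherwise. For a bounded vector-valued function
$h$ of the sample, define
\[
  (T_th)(S)=\E[h(\tilde S)\mid S],\qquad
  I(h)=\sum_{i=1}^n\E\norm{h(S)-h(S^i)}^2 .
\]

\begin{lemma}\label{lm:resample}
We have $\E\norm{h(S)-h(\tilde S)}^2\le t\,I(h)$ and $I(T_th)\le\Var(h)/t$.
\end{lemma}

For an output $z(S)=(x,y)$, let $z^\circ(S)=(x^\circ,y^\circ)$ be the pair of
population best responses. That is, $x^\circ$ minimizes $F(\cdot,y)$ and
$y^\circ$ maximizes $F(x,\cdot)$, with ties broken by least norm.

\begin{theorem}\label{thm:stable}
Under Assumption~\ref{asp:cc}, every $\Delta$-stable map $z$ satisfies
\begin{equation}\label{eq:main}
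  \E\Gap(z)\le\E\Gap_S(z)+\sqrt2L\Delta
  +2\sqrt2\,L\,\Delta^{1/2}\Var(z^\circ)^{1/4}.
\end{equation}
The last term is at most $4L\sqrt{D\Delta}$.
\end{theorem}

\begin{proof}
Let $g(z,z';\xi)=f(x,y';\xi)-f(x',y;\xi)$. This function is concave in $z'$ and
$\sqrt2L$-Lipschitz in each of $z$ and $z'$. Denote its population mean by
$\Gamma$ and its sample mean by $\hat\Gamma_S$. Then
$\Gap(z(S))=\Gamma(z(S),z^\circ(S))$, and $\hat\Gamma_S(z,z')\le\Gap_S(z)$ for
every $z'\in\cZ$. Set $\bar z=T_tz^\circ$, which takes values in $\cZ$ by
convexity.

First we show that $\bar z$ is a good response. By Jensen's inequality and then
Lipschitz continuity in the first argument,
\[
  \Gamma(z(S),\bar z(S))
  \ge\E\big[\Gamma(z(S),z^\circ(\tilde S))\mid S\big]
  \ge\E\big[\Gap(z(\tilde S))-\sqrt2L\norm{z(S)-z(\tilde S)}\mid S\big].
\]
The samples $S$ and $\tilde S$ have the same law, and $I(z)\le n\Delta^2$. The
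first part of Lemma~\ref{lm:resample} therefore gives
\begin{equation}\label{eq:good}
  \E\Gamma(z,\bar z)\ge\E\Gap(z)-\sqrt2L\Delta\sqrt{tn}.
\end{equation}

Next we show that the pair $(z,\bar z)$ generalizes. Since $S^i$ has the law of
$S$ and is independent of $\xi_i$,
\begin{align}
  \E\big[\Gamma(z,\bar z)-\hat\Gamma_S(z,\bar z)\big]
  &=\frac1n\sum_{i=1}^n
  \E\big[g(z(S^i),\bar z(S^i);\xi_i)-g(z(S),\bar z(S);\xi_i)\big]\notag\\
  &\le\sqrt2L\Big(\Delta+\sqrt{I(\bar z)/n}\Big)
  \le\sqrt2L\Big(\Delta+\sqrt{\Var(z^\circ)/(tn)}\Big).\label{eq:gen}
\end{align}
Here we used Cauchy--Schwarz and the second part of Lemma~\ref{lm:resample}.
Combining \eqref{eq:good} with \eqref{eq:gen} and taking the infimum over $t>0$
proves \eqref{eq:main}. The last claim follows from $\Var(z^\circ)\le2D^2$.
\end{proof}

\subsection{Generalization Bounds for Smooth Functions}

When the loss is smooth, stability also controls the error of the empirical
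gradient at the output.

\begin{lemma}\label{lm:grad}
Under Assumption~\ref{asp:cc} with $\ell<\infty$, every $\Delta$-stable map $z$
satisfies
\[
  \E\norm{\nabla F(z)-\nabla\hat F_S(z)}^2\le\frac{2L^2}n+16\ell^2\Delta^2 .
\]
\end{lemma}

In an SC-SC problem the gap is controlled by the square of this error.

\begin{lemma}\label{lm:smooth}
In the setting of Lemma~\ref{lm:stability} with $\ell<\infty$,
\[
  \E\Gap(\hat z_\lambda)\le\lambda D^2+\frac{L^2}{\mu n}
  +\frac{32\ell^2L^2}{\mu^3n^2}.
\]
\end{lemma}

\begin{proof}
Write $\hat z=\hat z_\lambda$, $\Psi=F+R_\lambda$ and
$\eta=\norm{\nabla F(\hat z)-\nabla\hat F_S(\hat z)}$. Since $\Psi$ is
$\mu$-SC-SC, every $z'\in\cZ$ satisfies
\[
  \Psi(\hat x,y')-\Psi(x',\hat y)\le
  \ip{\nabla_y\Psi(\hat z)}{y'-\hat y}-\ip{\nabla_x\Psi(\hat z)}{x'-\hat x}
  -\tfrac\mu2\norm{z'-\hat z}^2 .
\]
With $\hat F_S+R_\lambda$ in place of $\Psi$, the first two terms on the right
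would be nonpositive, by optimality of $\hat z$. The right side is thus at most
$\eta\norm{z'-\hat z}-\frac\mu2\norm{z'-\hat z}^2\le\eta^2/(2\mu)$. Now apply
\eqref{eq:bias} and Lemmas~\ref{lm:stability} and \ref{lm:grad}.
\end{proof}

\section{Strong Duality Gap of Empirical Saddle Points}\label{sec:esp}

We now apply these bounds to the ESP and show that the better of the two is
always tight. The proofs of the lower bounds are completed in
Appendix~\ref{app:esp}.

\subsection{Tight Rates for Strongly-Convex--Strongly-Concave Functions}

\begin{assumption}\label{asp:scsc}
Assumption~\ref{asp:cc} holds for some $D$, and $f(\cdot;\xi)$ is $\mu$-SC-SC
for every $\xi$. We write $\kappa=\ell/\mu\in[1,\infty]$.
\end{assumption}

We first describe the hard instance. The minimizing player records the sample
in a short vector, and the maximizing player is paid for aligning with that
vector. Each data point also charges the maximizing player on a block of
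coordinates. On the sample, the charges cancel the payment. A fresh point
almost never charges anything in the relevant direction.

Fix an integer $1\le k\le n^{1/3}$ and set
\[
  N=8n^2,\qquad r=\frac1{\sqrt{kn}},\qquad
  q=\frac{\sqrt{k(n-k+1)}}n,\qquad\rho=\sqrt{\frac{3k}n}.
\]
Let $\xi$ be uniform on $[N]$. Let $\cW_j$ be the Euclidean space with an
orthonormal basis $\{e_A\}$ indexed by the $j$-element subsets of $[N]$. For
$U\subset[N]$ with $|U|=n$, let $\mathbf 1_U\in\R^N$ be its indicator vector,
and define
\[
  \phi_j(U)=\binom nj^{-1/2}\sum_{A\subset U,\,|A|=j}e_A,\qquad
  x_U=\Big(\frac{\mathbf 1_U}n,\;r\phi_{k-1}(U),\;r\phi_k(U)\Big).
\]
Each $\phi_j(U)$ is a unit vector. We write
$x=(u,v,w)\in\R^N\times\cW_{k-1}\times\cW_k$ and take
\[
  \cX=\conv\big(\{0\}\cup\{x_U:|U|=n\}\big),\qquad
  \cY=\{y\in\cW_k:\norm y\le q\}.
\]
Let $P_\xi$ be the projection of $\cW_k$ onto the coordinates $A$ that contain
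$\xi$. Let $J_\xi:\cW_{k-1}\to\cW_k$ be the linear map that sends $e_A$ to
$e_{A\cup\{\xi\}}$ if $\xi\notin A$, and to $0$ otherwise. Let $H$ be the Huber
function, with $H(a)=\norm a^2/(2r)$ for $\norm a\le r$ and
$H(a)=\norm a-r/2$ otherwise. The loss is
\begin{equation}\label{eq:hard}
  f(x,y;\xi)=-3u_\xi+\frac qr\ip wy+\frac{\norm{J_\xi v}^2}{2r}
  -H(P_\xi y+J_\xi v).
\end{equation}

\begin{lemma}\label{lm:hard}
The instance \eqref{eq:hard} satisfies Assumption~\ref{asp:cc} with
$L=\sqrt{18}$, $\ell=4\sqrt{kn}$ and $D=\rho$. With probability at least $1/2$,
the sample consists of $n$ distinct points. If $U$ is the set of these points,
then:
\begin{enumerate}
\item[(i)] $\hat z_\lambda=(x_U,0)$ for every $\lambda\in(0,1]$;
\item[(ii)] some $y_U\in\cY$ satisfies
$F(x_U,y_U)-F(x_U,0)-\frac12\norm{y_U}^2\ge k/(8n)$.
\end{enumerate}
\end{lemma}

The restriction on $k$ has a simple origin. Changing one point of $U$ moves
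$\phi_k(U)$ by about $\sqrt{k/n}$. A solution with stability $O(1/n)$ can
therefore store this vector only at length about $r$. The payment to the
maximizing player is about $k/n$, and Lipschitz continuity in $x$ limits it to
$O(r)$. The condition $k/n\le r$ is exactly $k\le n^{1/3}$.

\begin{theorem}\label{thm:scsc}
Under Assumption~\ref{asp:scsc}, the ESP satisfies
\[
  \E\Gap(\hat z_0)\le\frac{L^2}\mu
  \min\Big\{\frac1n+\frac{32\kappa^2}{n^2},\;\frac{17}{n^{2/3}}\Big\}.
\]
Conversely, for all $n\ge1$, $L,\mu>0$ and $\kappa\in[1,\infty]$, some instance
satisfying Assumption~\ref{asp:scsc} has
\[
  \E\Gap(\hat z_0)\ge c\,\frac{L^2}\mu
  \min\Big\{\frac1n+\frac{\kappa^2}{n^2},\;\frac1{n^{2/3}}\Big\}.
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
The first term is Lemma~\ref{lm:smooth} with $\lambda=0$. For the second, we
bound the variance of the best responses by the gap itself. Let $z^*$ be the
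saddle point of $F$. For any $z\in\cZ$ with best responses $z^\circ$, strong
convexity and strong concavity give
\begin{align*}
  \Gap(z)&\ge F(x,y^*)-F(x^*,y)\ge\tfrac\mu2\norm{z-z^*}^2,\\
  \Gap(z)&=[F(x,y^\circ)-F(x,y)]+[F(x,y)-F(x^\circ,y)]
  \ge\tfrac\mu2\norm{z-z^\circ}^2 .
\end{align*}
For the output $\hat z_0$, it follows that
$\Var(z^\circ)\le\E\norm{z^\circ-z^*}^2\le8\,\E\Gap(\hat z_0)/\mu$. Write
$\E\Gap(\hat z_0)=sL^2/(\mu n^{2/3})$. Substituting $\Gap_S(\hat z_0)=0$ and
$\Delta=2L/(\mu n)$ into \eqref{eq:main} yields
\[
  s\le2\sqrt2\,n^{-1/3}+4(8s)^{1/4}\le2.83+6.73\,s^{1/4}.
\]
This forces $s\le17$.
\end{proof}

The lower bound follows by adding $R_1$ to \eqref{eq:hard}, choosing $k$ of
order $\min\{\kappa^2/n,\,n^{1/3}\}$, and rescaling.

\begin{remark}
The function $\Gap$ is $\sqrt2L$-Lipschitz. Hence the upper and lower bounds
also hold, up to an additive $\sqrt2L\zeta$, for any solver whose output is
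within expected distance $\zeta$ of the ESP.
\end{remark}

For comparison, the weak gap of the same point is $O(L^2/(\mu n))$ for every
$\kappa$ \cite{zhwz21}. Theorem~\ref{thm:scsc} shows that the worst-case strong
gap has this order exactly when $\kappa=O(\sqrt n)$.

\subsection{Tight Rates for Regularized Convex-Concave Functions}

For convex-concave losses, the weight $\lambda$ trades the bias in
\eqref{eq:bias} against stability. Define
\[
  \beta=\frac{\ell D}L\in[0,\infty],\qquad
  \varepsilon_n=\min\Big\{\sqrt{\frac{1+\beta}n},\;n^{-1/3}\Big\}.
\]

\begin{theorem}\label{thm:cc}
Under Assumption~\ref{asp:cc}, the choice $\lambda=L\varepsilon_n/D$ gives
$\E\Gap(\hat z_\lambda)\le34LD\varepsilon_n$. Conversely, for all $n\ge1$,
$L,D>0$ and $\beta\in[0,\infty]$, some instance satisfying
Assumption~\ref{asp:cc} has
\[
  \E\Big[\inf_{\lambda>0}\Gap(\hat z_\lambda)\Big]\ge c\,LD\varepsilon_n .
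\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
If $\varepsilon_n=\sqrt{(1+\beta)/n}$, then Lemma~\ref{lm:smooth} with
$\mu=\lambda$ gives
\[
  \E\Gap(\hat z_\lambda)\le LD\Big(\varepsilon_n+\frac1{n\varepsilon_n}
  +\frac{32\beta^2}{n^2\varepsilon_n^3}\Big)\le34LD\varepsilon_n .
\]
If $\varepsilon_n=n^{-1/3}$, then $\hat z_\lambda$ is $2Dn^{-2/3}$-stable, and
$\Gap_S(\hat z_\lambda)\le LDn^{-1/3}$ by \eqref{eq:bias}.
Theorem~\ref{thm:stable} gives
$\E\Gap(\hat z_\lambda)\le(1+2\sqrt2+4\sqrt2)LDn^{-1/3}$.
\end{proof}

For the lower bound, Lemma~\ref{lm:hard} handles all small $\lambda$ at once.
One additional coordinate with a linear cost handles all large $\lambda$.

\begin{remark}
The infimum in Theorem~\ref{thm:cc} is inside the expectation, so no rule for
selecting $\lambda$ avoids the lower bound. On the positive side, one
regularized problem attains the optimal rate $O(LD/\sqrt n)$ when
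$\beta=O(1)$.
\end{remark}

\begin{remark}\label{rmk:dim}
The instance \eqref{eq:hard} has dimension $n^{O(k)}$. For $\ell=\infty$, the
lower bounds in Theorems~\ref{thm:scsc} and \ref{thm:cc} already hold in
dimension $O(n^2)$. This is proved in Appendix~\ref{app:dim}.
\end{remark}

\subsection{Tight Rates for Unregularized Convex-Concave Functions}

Without regularization the error depends on $d=d_x+d_y$. In convex
minimization, every ERM does much better than uniform convergence predicts
\cite{cly23}. A single scalar variable for the opponent removes this advantage.

\begin{theorem}\label{thm:unreg}
Under Assumption~\ref{asp:cc}, every choice of ESP satisfies
$\E\Gap(\hat z_0)\le CLD\sqrt{d/n}$. Conversely, let $n\ge d\ge129$ and
$L,D>0$. There is an instance satisfying Assumption~\ref{asp:cc} with
$\ell=\infty$ and $d_y=1$ for which, with probability at least $1/2$, the ESP
is unique and $\Gap(\hat z_0)\ge cLD\sqrt{d/n}$.
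\end{theorem}

\begin{proof}[Proof Sketch]
The upper bound is uniform convergence. For the lower bound, a linear loss
selects the codeword that is most correlated with the sample. The opponent is
the multiplier of a convex constraint that this codeword satisfies on the
sample and violates in the population. Appendix~\ref{app:unreg} gives the full
proof.
\end{proof}

\section{Conclusion}

The strong duality gap of the ESP has worst-case order $n^{-2/3}$ for Lipschitz
SC-SC losses, and $n^{-1/3}$ for Lipschitz convex-concave losses under the best
Tikhonov regularization. Both rates are faster than earlier analyses gave and
slower than the rates of stochastic approximation. We also determined how much
smoothness is needed to recover the latter rates. Our results are in
expectation and use one strong convexity parameter for both players. Tight
high-probability bounds, unequal parameters, and the exact effect of the
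dimension on the regularized ESP remain open.

\appendix

\section{Strong Duality Gap of Stable Algorithms}\label{app:stable}

\subsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:stability}]
We recall the argument of \cite{zhwz21,ztoh22}. If $z$ is the saddle point of a
$\mu$-SC-SC function $\Psi$, then
$\Psi(x',y)-\Psi(x,y')\ge\frac\mu2\norm{z-z'}^2$ for all $z'\in\cZ$. Let $z$
and $z'$ be the ESPs of samples $S$ and $S'$ that differ in one entry. Apply the
inequality to both and add. The regularizer cancels, leaving
\[
  \mu\norm{z-z'}^2\le(\hat F_S-\hat F_{S'})(x',y)-(\hat F_S-\hat F_{S'})(x,y')
  \le\frac{2L}n\norm{z-z'}.\qedhere
\]
\end{proof}

\subsection{Generalization Bounds for Lipschitz Functions}

\begin{proof}[Proof of Lemma~\ref{lm:resample}]
Let $\E_i$ integrate out $\xi_i$. These operators are commuting orthogonal
projections on the space of square-integrable vector-valued functions of $S$.
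They give the orthogonal Efron--Stein decomposition \cite[Chapter~8]{od14}
\[
  h=\sum_{A\subset[n]}h_A,\qquad
  h_A=\prod_{i\in A}(\mathrm{Id}-\E_i)\prod_{i\notin A}\E_i\;h .
\]
Put $\omega_j=\sum_{|A|=j}\E\norm{h_A}^2$, so that
$\Var(h)=\sum_{j\ge1}\omega_j$. Since
$\E\norm{h(S)-h(S^i)}^2=2\E\norm{h-\E_ih}^2$, we have $I(h)=2\sum_jj\omega_j$.
The operator $T_t=\prod_i(\E_i+e^{-t}(\mathrm{Id}-\E_i))$ multiplies $h_A$ by
$e^{-t|A|}$. Therefore
\begin{align*}
  \E\norm{h(S)-h(\tilde S)}^2
  &=2\E\norm h^2-2\E\ip h{T_th}=2\sum_j(1-e^{-tj})\omega_j\le t\,I(h),\\
  I(T_th)&=\sum_{j\ge1}2je^{-2tj}\omega_j\le\Var(h)/t,
\end{align*}
where we used $1-e^{-a}\le a$ and $ae^{-a}\le1$.
\end{proof}

\subsection{Generalization Bounds for Smooth Functions}

\begin{proof}[Proof of Lemma~\ref{lm:grad}]
Let $G(z;\xi)=\nabla f(z;\xi)-\nabla F(z)$. This function is $2\ell$-Lipschitz
in $z$. For fixed $z$, it has mean zero and second moment at most $L^2$. Define
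\[
  a_i(S)=\E_{\xi_i'}\,G(z(S^i);\xi_i).
\]
Since $S^i$ does not involve $\xi_i$, we have $\E_ia_i=0$ and
$\E\norm{a_i}^2\le L^2$. Stability gives
$\norm{a_i-G(z(S);\xi_i)}\le2\ell\Delta$, and also
$\norm{a_i-\E_ja_i}\le2\ell\Delta$ for $j\ne i$.

For $j\neq i$, the identities $\E_ia_i=\E_ja_j=0$ show that each of
$\ip{\E_ja_i}{a_j}$, $\ip{a_i}{\E_ia_j}$ and $\ip{\E_ja_i}{\E_ia_j}$ has mean
zero. Hence
\[
  \E\ip{a_i}{a_j}=\E\ip{a_i-\E_ja_i}{a_j-\E_ia_j}\le4\ell^2\Delta^2 .
\]
It follows that $\E\norm{\frac1n\sum_ia_i}^2\le L^2/n+4\ell^2\Delta^2$. The
vector $\nabla\hat F_S(z)-\nabla F(z)$ is within $2\ell\Delta$ of
$\frac1n\sum_ia_i$. Its second moment is thus at most
$2(L^2/n+4\ell^2\Delta^2)+8\ell^2\Delta^2$.
\end{proof}

\section{Strong Duality Gap of Empirical Saddle Points}\label{app:esp}

\subsection{Supporting Lemmas}

For $a,b>0$, \emph{rescaling by $(a,b)$} replaces $f(z;\xi)$ by $af(bz;\xi)$ on
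the domain $b^{-1}\cZ$. This multiplies gaps by $a$, the Lipschitz constant by
$ab$, and the radius by $1/b$. It multiplies the smoothness and strong
convexity parameters by $ab^2$. The new ESP with weight $ab^2\lambda$ is
$\hat z_\lambda/b$.

\begin{proof}[Proof of Lemma~\ref{lm:hard}]
Since $k\le n^{1/3}$, we have $n-k+1\ge n/2$. Consequently
\begin{equation}\label{eq:q}
  \frac k{2n}\le q^2\le\frac kn\le1,\qquad
  \frac{q^2}r\le\sqrt{\frac{k^3}n}\le1 .
\end{equation}
The sample has a repeated point with probability at most $n^2/(2N)<1/2$.

\emph{Regularity.} The maps $P_\xi$ and $J_\xi$ have operator norm at most one,
and $P_\xi J_\xi=J_\xi$. The function $H$ is convex, $1$-Lipschitz and
$(1/r)$-smooth. Convexity of $H$ makes $f$ concave in $y$. Smoothness of $H$
makes $a\mapsto\norm a^2/(2r)-H(P_\xi y+a)$ convex, so $f$ is convex in $x$.

On $\cX$ we have $\norm v\le r$, $\norm w\le r$ and
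$\norm x^2\le1/n+2r^2\le3/n$. Thus $\max\{\norm x,\norm y\}\le\rho$. By
\eqref{eq:q},
\[
  \norm{\nabla_uf}=3,\qquad\norm{\nabla_vf}\le2,\qquad
  \norm{\nabla_wf}\le q^2/r\le1,\qquad\norm{\nabla_yf}\le q+1\le2,
\]
so $\norm{\nabla f}^2\le18$. The last three terms of \eqref{eq:hard} are smooth
with parameters $q/r$, $1/r$ and $2/r$. Their sum is at most $4/r=4\sqrt{kn}$.

\emph{Part (i), the minimizing player.} Since $\norm{J_\xi v}\le r$ on $\cX$,
the last two terms of \eqref{eq:hard} cancel at $y=0$. Hence
\[
  (\hat F_S+R_\lambda)(x,0)=-\tfrac3n\ip{\mathbf 1_U}u+\tfrac\lambda2\norm x^2 .
\]
To show that $x_U$ minimizes this convex function, it suffices to check that
the directional derivative toward each generator of $\cX$ is nonnegative.
Toward $0$ it equals $3/n-\lambda\norm{x_U}^2\ge0$.

Now let $|U'|=n$ and $m=|U\setminus U'|$. The inner product
$\ip{\phi_j(U)}{\phi_j(U')}$ is the probability that a uniform $j$-subset of
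$U$ avoids $U\setminus U'$. It is at least $1-mj/n$ by a union bound. Therefore
\begin{equation}\label{eq:vertex}
  \ip{x_U}{x_U-x_{U'}}\le\frac m{n^2}+2r^2\,\frac{mk}n=\frac{3m}{n^2}.
\end{equation}
The directional derivative toward $x_{U'}$ is
$3m/n^2-\lambda\ip{x_U}{x_U-x_{U'}}$, which is nonnegative for
$\lambda\in(0,1]$.

\emph{Part (i), the maximizing player.} Each $k$-subset of $U$ arises in $k$
ways by adding a point to a $(k-1)$-subset of $U$. Thus
\[
  \frac1n\sum_{\xi\in U}J_\xi\phi_{k-1}(U)
  =\frac kn\binom n{k-1}^{-1/2}\binom nk^{1/2}\phi_k(U)=q\,\phi_k(U).
\]
Since $\nabla H(a)=a/r$ for $\norm a\le r$, we obtain
\[
  \nabla_y\hat F_S(x_U,0)
  =q\phi_k(U)-\frac1n\sum_{\xi\in U}P_\xi J_\xi\phi_{k-1}(U)=0 .
\]
By concavity, $y=0$ maximizes $(\hat F_S+R_\lambda)(x_U,\cdot)$. So $(x_U,0)$
is a saddle point, and it is the only one because $\lambda>0$.

\emph{Part (ii).} Take $y_U=\frac q2\phi_k(U)$. As $H$ is $1$-Lipschitz,
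\[
  f(x_U,y_U;\xi)-f(x_U,0;\xi)\ge q^2/2-\norm{P_\xi y_U}.
\]
The last norm vanishes for $\xi\notin U$. For $\xi\in U$, it equals
$\frac q2\sqrt{k/n}$, which is at most $q^2$ by \eqref{eq:q}. A fresh $\xi$
lies in $U$ with probability $n/N\le1/8$. Hence
\[
  F(x_U,y_U)-F(x_U,0)-\tfrac12\norm{y_U}^2
  \ge\frac{q^2}2-\frac{q^2}8-\frac{q^2}8\ge\frac k{8n}.\qedhere
\]
\end{proof}

\subsection{Tight Rates for Strongly-Convex--Strongly-Concave Functions}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scsc}]
Suppose first that $\kappa^2\ge25n$. Let
$k=\lfloor\min\{\kappa^2/(25n),\,n^{1/3}\}\rfloor\ge1$, and consider the loss
$f+R_1$ with $f$ as in \eqref{eq:hard}. It is $1$-SC-SC. Its Lipschitz constant
is at most $\sqrt{18}+\sqrt2\rho\le7$, and its smoothness parameter is at most
$5\sqrt{kn}\le\kappa$. By Lemma~\ref{lm:hard} and \eqref{eq:deviate}, its ESP
has gap at least $k/(8n)$ with probability at least $1/2$. Rescaling by
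$(L^2/(49\mu),\,7\mu/L)$ gives an instance that satisfies
Assumption~\ref{asp:scsc} and has
\[
  \E\Gap(\hat z_0)\ge\frac{L^2}{49\mu}\cdot\frac k{16n}
  \ge\frac{L^2}{1568\,\mu}
  \min\Big\{\frac{\kappa^2}{25n^2},\;\frac1{n^{2/3}}\Big\}.
\]
This proves the claim, since $1/n\le\kappa^2/n^2$ in this case.

If $\kappa^2<25n$, it suffices to prove a bound of order $L^2/(\mu n)$. Take
$\cX=[-1,1]$, $\cY=\{0\}$ and $f=x^2/2-\xi x$, where $\xi$ is a uniform sign.
This loss is $2$-Lipschitz, $1$-strongly convex and $1$-smooth. The ESP is the
sample mean, and its expected gap is $1/(2n)$. Rescale by
$(L^2/(4\mu),\,2\mu/L)$.
\end{proof}

\subsection{Tight Rates for Regularized Convex-Concave Functions}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cc}]
Suppose first that $\beta\ge3$, and let
$k=\lfloor\min\{\beta/3,\,n^{1/3}\}\rfloor\ge1$. In the instance
\eqref{eq:hard}, give the minimizing player one more coordinate
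$s\in[-\rho,\rho]$, and add $-\rho s/2$ to the loss. The new instance is
$5$-Lipschitz and $4\sqrt{kn}$-smooth, and has radius at most $2\rho$. The
regularized problem separates into the original problem and a scalar problem.
The gap is the sum of their two nonnegative gaps.

Assume that the sample points are distinct. For $\lambda\le1$, the original
problem has gap at least $k/(8n)=\rho^2/24$, by Lemma~\ref{lm:hard} and
\eqref{eq:deviate}. For $\lambda>1$, the scalar solution is
$\rho/(2\lambda)\le\rho/2$, so the scalar problem has gap at least $\rho^2/4$.
Thus $\inf_{\lambda>0}\Gap(\hat z_\lambda)\ge\rho^2/24$ with probability at
least $1/2$.

Rescale by $(LD/(10\rho),\,2\rho/D)$. The result is $L$-Lipschitz with radius
at most $D$. Its smoothness parameter is at most
$1.6\rho\sqrt{kn}\,L/D\le3kL/D\le\ell$. Finally,
\[
  \E\Big[\inf_{\lambda>0}\Gap(\hat z_\lambda)\Big]\ge\frac{LD\rho}{480}
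  \ge c\,LD\varepsilon_n .
\]

If $\beta<3$, it suffices to prove a bound of order $LD/\sqrt n$ with linear
losses. Let $\cX$ be the unit disc in $\R^2$, let $\cY=\{0\}$, and put
$\alpha=n^{-1/2}$. Take $f=-\alpha x_1-\xi x_2$, where $\xi$ is a uniform sign
with sample mean $\bar\xi$. For every $\lambda>0$, the point $\hat x_\lambda$
is a positive multiple of $(\alpha,\bar\xi)$ with norm at most one. Its gap is
therefore at least
\[
  \alpha\Big(1-\frac{\alpha}{\sqrt{\alpha^2+\bar\xi^2}}\Big).
\]
Since $\E\bar\xi^2=\alpha^2$ and $\E\bar\xi^4\le3\alpha^4$, the Paley--Zygmund
inequality gives $|\bar\xi|\ge\alpha/2$ with probability at least $3/16$. On
this event the gap is at least $\alpha/10$ for all $\lambda$. Rescale by
$(LD/\sqrt2,\,1/D)$.
\end{proof}

\subsection{Lower Bounds in Polynomial Dimension}\label{app:dim}

\begin{proof}[Proof of Remark~\ref{rmk:dim}]
It suffices to construct an instance in dimension $O(n^2)$ with all the
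properties in Lemma~\ref{lm:hard} except smoothness. Keep $N$, $r$ and the law
of $\xi$, and write $p=k/n$ and $\phi=\phi_k$. For $\xi\in U$, define the unit
vector $\psi_\xi(U)=P_\xi\phi(U)/\sqrt p$. Every $k$-subset of $U$ contains $k$
points of $U$, so
\begin{equation}\label{eq:psi}
  \frac1n\sum_{\xi\in U}\psi_\xi(U)=\sqrt p\,\phi(U).
\end{equation}

We use the Johnson--Lindenstrauss lemma \cite[Section~5.3]{ver18} in its
inner-product form. For any $M\ge2$ vectors and $\delta\in(0,1)$, there is a
linear map $\Pi$ into dimension $O(\delta^{-2}\log M)$ such that
$|\ip{\Pi a}{\Pi b}-\ip ab|\le\delta\norm a\norm b$ for all $a,b$ among them.
Apply it with $\delta=\sqrt p/8$ to all vectors $\phi(U)$, $\phi(U)-\phi(U')$
and $\psi_\xi(U)$. Here $\log M=O(n\log(2n))$. For $k=\lfloor n^{1/3}\rfloor$,
the target dimension is $O(n^{5/3}\log(2n))=O(n^2)$.

Let $x=(u,w)$ and $x_U=(\mathbf 1_U/n,\;r\Pi\phi(U))$. Let $\cX$ be the convex
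hull of these points and $0$, and let $\cY$ be the ball of radius $\sqrt p$ in
the target space. Define
\[
  f(x,y;\xi)=-3u_\xi+\frac{\sqrt p}r\ip wy
  -\max_{U'\ni\xi,\;|U'|=n}\ip{\Pi\psi_\xi(U')}y .
\]
This loss is convex-concave. The images of the listed unit vectors have squared
norm in $[7/8,9/8]$. Hence $\norm x^2\le3/n$ on $\cX$, and the radius is at
most $\rho$. The Lipschitz constants in $u$, $w$ and $y$ are at most $3$,
$p/r\le1$ and $2\sqrt{9/8}$, so $f$ is $\sqrt{18}$-Lipschitz.

For part (i), we again have $f(x,0;\xi)=-3u_\xi$. With $m=|U\setminus U'|$,
\[
  \ip{\Pi\phi(U)}{\Pi(\phi(U)-\phi(U'))}\le mp+\delta\sqrt{2mp}\le2mp .
\]
So \eqref{eq:vertex} still holds, and the argument for the minimizing player is
unchanged. Choosing $U'=U$ in each maximum and using \eqref{eq:psi} shows that
$\hat F_S(x_U,y)\le\hat F_S(x_U,0)$ for every $y$.

For part (ii), take $y_U=\frac{\sqrt p}2\Pi\phi(U)\in\cY$. The bilinear term at
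$(x_U,y_U)$ is at least $7p/16$. For every $U'\ni\xi$, we have
$\ip{\psi_\xi(U')}{\phi(U)}\le\norm{P_\xi\phi(U)}$. The right side is $\sqrt p$
if $\xi\in U$ and zero otherwise. The population mean of the maximum is
therefore at most $\frac{\sqrt p}2(\delta+\sqrt p/8)=p/8$. Since
$\frac12\norm{y_U}^2\le9p/64$, the quantity in (ii) is at least
$11p/64\ge k/(8n)$.
\end{proof}

\subsection{Tight Rates for Unregularized Convex-Concave Functions}
\label{app:unreg}

\begin{proof}[Proof of Theorem~\ref{thm:unreg}]
\emph{Upper bound.} Let $W=F-\hat F_S$. Every ESP has
$\Gap(\hat z_0)\le\sup_{z,z'\in\cZ}(W(z)-W(z'))$. By Hoeffding's inequality,
$W(z)-W(z')$ is sub-Gaussian with scale $O(L\norm{z-z'}/\sqrt n)$. Dudley's
entropy integral \cite[Section~8.1]{ver18}, applied to a subset of the ball of
radius $\sqrt2D$ in $\R^d$, bounds the expected supremum by $CLD\sqrt{d/n}$.

\emph{The instance.} Let $m=d-1\ge128$. Let $\cC\subset\{\pm1\}^m$ be a maximal
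set whose distinct elements have inner product at most $m/2$. By maximality,
every $\sigma\in\{\pm1\}^m$ has some $a(\sigma)\in\cC$ with
$\ip{a(\sigma)}\sigma\ge m/2$. Take $\cX=\conv\{a/\sqrt m:a\in\cC\}$ and
$\cY=[0,1]$. Let $\xi$ be uniform on the $2m$ signed coordinate vectors. Define
\begin{align*}
  h(x;\xi)&=\max\Big(\{\tfrac12\}\cup
  \big\{\ip ax/\sqrt m:\;a\in\cC,\ \ip a\xi=-1\big\}\Big)-\tfrac34,\\
  f(x,y;\xi)&=-\ip x{\xi+\theta}+y\,\big(h(x;\xi)+\tau\big),
\end{align*}
where $\tau=\frac1{32}\sqrt{m/n}$ and $\theta_j=3^{-j}/n$. The function $h$ is
convex and $1$-Lipschitz, with $|h|\le1/4$ on $\cX$. So $f$ is convex-concave
and $3$-Lipschitz, and the radius is one. The separation of $\cC$ gives
\begin{equation}\label{eq:h}
  h(a/\sqrt m;\xi)=-\ip a\xi/4\qquad\text{for all }a\in\cC .
\end{equation}

\emph{The best codeword is correlated with the sample.} Let $Z=\sum_i\xi_i$ and
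$M=\max_{a\in\cC}\ip aZ$. We have $\E Z_1^2=n/m\ge1$ and
$\E Z_1^4\le3(n/m)^2+n/m\le4(n/m)^2$. By H\"older's inequality,
\[
  \E|Z_1|\ge\frac{(\E Z_1^2)^{3/2}}{(\E Z_1^4)^{1/2}}\ge\frac12\sqrt{\frac nm}.
\]
The vector $Z$ has the same law as $(\sigma_j|Z_j|)_j$ for an independent
uniform sign vector $\sigma$. Using the codeword $a(\sigma)$ gives
$\E M\ge\frac m2\E|Z_1|\ge\sqrt{mn}/4$. Changing one sample point changes $M$
by at most $2$, so $\Var(M)\le n$ by the Efron--Stein inequality. By
Chebyshev's inequality, $M>\sqrt{mn}/8$ with probability at least
$1-64/m\ge1/2$. Assume that this event occurs.

\emph{The ESP.} The numbers $\ip aZ$ are integers, while the numbers
$n\ip a\theta$ are distinct and lie in $(-1/2,1/2)$. Hence $\ip a{Z+n\theta}$
has a unique maximizer $\hat a\in\cC$, and $\ip{\hat a}Z=M$. It follows that
$\hat x=\hat a/\sqrt m$ is the unique minimizer of $\hat F_S(\cdot,0)$. By
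\eqref{eq:h}, the slope of $\hat F_S(\hat x,\cdot)$ is $\tau-M/(4n)<0$, so $0$
is its unique maximizer. Thus $(\hat x,0)$ is a saddle point. Any other saddle
point would consist of best responses to $0$ and to $\hat x$, so there is no
other.

In the population, \eqref{eq:h} has mean zero. Therefore
$\Gap(\hat x,0)\ge F(\hat x,1)-F(\hat x,0)=\tau$. Rescaling by $(LD/3,\,1/D)$
completes the proof.
\end{proof}

\end{document}
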